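\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Learning Tree-Structured Gaussian Graphical Models from Signs:
A Proof by One Edge Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper concerns the recovery of a tree-structured Gaussian graphical
model on $d$ nodes from the signs of $n$ samples. Tavassolipour, Motahari and
Manzuri Shalmani bounded the error probability of the Chow-Liu algorithm by
$d^3e^{-nh^2/2}$, where $h$ is an explicit function of the range of the edge
correlations. We prove their theorem with one edge exchange, one comparison of
integrals and a union bound. Apart from three classical facts that the
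original proof also uses, no lemma is required. The argument keeps the
exponent, lowers the prefactor to $d(d-1)$, and covers ties and negative
correlations without separate cases. A short refinement lowers the prefactor
below $d^{3/2}$.
\end{abstract}
\begin{IEEEkeywords}
Structure learning, Chow-Liu algorithm, Gaussian graphical model, one-bit
quantization.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{W}{hen} the features of a dataset are held by different
machines, nothing can be learned about their dependence until the machines
communicate. A very cheap protocol is for each machine to report only the
signs of its observations. A central machine can then run the Chow-Liu
algorithm \cite{chowliu} on the bits it receives.

The main theorem of Tavassolipour, Motahari and Manzuri Shalmani
\cite[Theorem~1]{tmm} says that this protocol recovers a tree-structured
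Gaussian graphical model (GGM) with exponentially small error probability,
even though the signs need not be Markov on the tree. Their proof is built on
\emph{crossover events}, in which two pairs of nodes are ranked in the wrong
order. It uses five lemmas: order preservation of mutual information, a
reduction to positive correlations, a crossover bound, a cut inequality, and a
two-variable optimization for the ``strongest rival'' of an edge. Its main
text assumes that the empirical sign correlations are positive, and refers to
supplementary material for the other cases.

In this paper, we start instead from one false edge of the output and exchange
it for a true edge. The exchange shows that some single sign correlation was
badly estimated, and Hoeffding's inequality finishes the proof. There is no
need to bound crossover probabilities, locate rivals, normalize signs, or
consider the true mutual informations at all. The resulting bound is stronger
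than the original one.

Section~\ref{sec:related} discusses earlier work and the origin of the ideas
we use. Section~\ref{sec:problem} defines the model and the estimator.
Section~\ref{sec:signs} contains the theorem and its proof, and
Section~\ref{sec:conclusion} gives closing comments.

\section{Related Work}\label{sec:related}

\subsection{Structure Learning}

The crossover analysis in \cite{tmm} follows Tan et al.\ \cite{tan}, who
studied error exponents for unquantized Gaussian trees. A second line of work
controls all pairwise estimates simultaneously, and our proof belongs to that
line. For zero-field Ising trees, Bresler and Karzand \cite{bk} describe the
Chow-Liu tree through absolute empirical correlations, as we do. Hoeffding's
inequality with a union bound over pairs is a standard tool in that setting;
see \cite[Lemma~B.1]{nks1}.

The closest argument to ours is that of Nikolakakis et al.\
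\cite[Section~2.4]{nks2}. Using the ``two trees lemma'' of \cite{bk}, they
show that recovery is exact when every mutual information is estimated to
within half of the smallest gap between an edge and a non-adjacent pair whose
path contains it. A similar criterion appears in \cite[Lemma~13]{choo}. We
borrow this half-gap principle, but apply it to sign correlations. These are
plain averages, so concentration of estimated mutual information is not
needed. In place of the two trees lemma, we use only the textbook exchange
step for spanning trees \cite[Chapter~23]{clrs}.

\subsection{Distributed Statistical Inference}

The sign method and the constant $h(\alpha,\beta)$ are due to \cite{tmm}. Our
inequality \eqref{eq:gap} corresponds to their Lemma~6, and is proved here
directly for every edge of a path. Hussain \cite{hussain} studies noisy
channels between the machines and takes over the $d^3$ count from \cite{tmm}.
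Kalyagin et al.\ \cite{kkk} use the arcsine law to show that Pearson and sign
correlations have the same population maximum spanning tree.

We know of no earlier proof of the theorem of \cite{tmm} other than the
original. None of our individual tools is new. The contribution is to show
that these few suffice, with no loss in the exponent and a gain in the
prefactor.

\section{Problem Statement}\label{sec:problem}

Let $\T=(\mathcal V,\Ed)$ be a tree on $\mathcal V=\{1,\dots,d\}$. Let
$\mathbf x\sim\mathcal N(\mathbf 0,Q)$, where $Q$ is positive definite and,
for $j\ne k$, $(Q^{-1})_{jk}\ne0$ exactly when $\{j,k\}\in\Ed$. Positive
rescaling of a coordinate changes neither signs nor correlations, so we take
$Q_{jj}=1$. Write $u_j=\operatorname{sign}(x_j)$. The central machine receives
$n$ i.i.d.\ copies $\mathbf u^{(1)},\dots,\mathbf u^{(n)}$ of the sign vector.

For any pair $e=\{j,k\}$ of distinct nodes, put
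\[
\rho_e=Q_{jk},\quad c_e=\E[u_ju_k],\quad
\hat c_e=\frac1n\sum_{i=1}^n u_j^{(i)}u_k^{(i)}.
\]
The fraction of samples in which the two signs agree is
$\hat\theta_e=(1+\hat c_e)/2$. The sign method of \cite{tmm} gives the pair
$e$ the estimated mutual information
\[
\hat I_e=1-H(\hat\theta_e),
\]
where $H$ is the binary entropy function. Its output $\widehat\T$ is a
spanning tree of maximum total weight $\sum_e\hat I_e$. We allow ties to be
broken arbitrarily. Since $H$ is symmetric about $1/2$ and strictly decreasing
on $[1/2,1]$, the weight $\hat I_e$ is a strictly increasing function of
$|\hat c_e|$.

\section{Structure Learning with Signs}\label{sec:signs}

\subsection{Three Classical Facts}

The following facts are also used, without proof, in \cite{tmm}. For
completeness, the Appendix derives them. First, correlations multiply along
the tree: for every pair $f$,
\begin{equation}\label{eq:product}
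\rho_f=\prod_{e\in\mathrm{Path}(f)}\rho_e,
\end{equation}
where $\mathrm{Path}(f)$ is the path in $\T$ between the two nodes of $f$.
Second, Sheppard's arcsine law \cite{sheppard} states that, for every pair
$e$,
\begin{equation}\label{eq:arcsine}
c_e=\frac2\pi\arcsin\rho_e.
\end{equation}
Third, Hoeffding's inequality \cite{hoeffding} for an average of independent
$\pm1$ variables gives, for every pair $e$ and $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\hat c_e-c_e|\ge t\big)\le2e^{-nt^2/2}.
\end{equation}

\subsection{Probability of Incorrect Recovery}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le\beta<1$, and suppose that $\alpha\le|\rho_e|\le\beta$ for
every $e\in\Ed$. Put
\[
h=h(\alpha,\beta)=\frac1\pi\big(\arcsin\alpha-\arcsin(\alpha\beta)\big).
\]
Then, for every $n\ge1$,
\[
\Pr\big(\widehat\T\ne\T\big)\le d(d-1)\,e^{-nh^2/2}.
\]
\end{theorem}

This contains \cite[Theorem~1]{tmm}, which assumes positive edge correlations
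and has $d^3$ in place of $d(d-1)$.

\begin{proof}
Suppose $\widehat\T\ne\T$, and take an edge $f$ of $\widehat\T$ that is not in
$\T$. Deleting $f$ splits $\widehat\T$ into two parts. Since
$\mathrm{Path}(f)$ runs from one part to the other, one of its edges $e$ joins
the two parts. Exchanging $f$ for $e$ gives another spanning tree, so the
maximality of $\widehat\T$ forces $|\hat c_e|\le|\hat c_f|$.

Write $\rho=|\rho_e|\ge\alpha$. The path has an edge besides $e$, so
$|\rho_f|\le\beta\rho$ by \eqref{eq:product}. Hence, by \eqref{eq:arcsine},
\begin{align}
|c_e|-|c_f|&\ge\frac2\pi\big(\arcsin\rho-\arcsin(\beta\rho)\big)\nonumber\\
&=\frac2\pi\int_\beta^1\frac{dt}{\sqrt{\rho^{-2}-t^2}}\;\ge\;2h,
\label{eq:gap}
\end{align}
because the integrand increases with $\rho$, and $\rho=\alpha$ gives $2h$.
Adding $|\hat c_f|-|\hat c_e|\ge0$ yields
\begin{equation}\label{eq:two}
\big(|c_e|-|\hat c_e|\big)+\big(|\hat c_f|-|c_f|\big)\ge2h.
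\end{equation}
One of the two terms is at least $h$. So whenever $\widehat\T\ne\T$, some pair
$g$ has $|\hat c_g-c_g|\ge h$. By \eqref{eq:hoeffding} and a union bound over
all pairs, this has probability at most $\binom d2\cdot2e^{-nh^2/2}$.
\end{proof}

\begin{remark}
Halving the gap costs nothing in the exponent. A crossover argument applies
Hoeffding's inequality to a deviation of $2h$ in $\hat c_e-\hat c_f$, whose
summands lie in $[-2,2]$. We apply it to a deviation of $h$ in one $\hat c_g$,
whose summands lie in $[-1,1]$. The inequality depends only on the ratio of
deviation to range, which is the same in both cases.
\end{remark}

\subsection{A Smaller Prefactor}

The proof of the theorem of \cite{tmm} is now complete. As a by-product,
\eqref{eq:two} gives more, because its first term involves one of only $d-1$
pairs.

\begin{theorem}\label{thm:refined}
Under the assumptions of Theorem~\ref{thm:main}, for $d\ge3$,
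\[
\Pr\big(\widehat\T\ne\T\big)\le(d-1)\sqrt{d-2}\;e^{-nh^2/2}.
\]
\end{theorem}

\begin{proof}
Define
\[
A=\max_{e\in\Ed}\,\operatorname{sign}(c_e)(c_e-\hat c_e),\qquad
B=\max_{f\notin\Ed}|\hat c_f-c_f|.
\]
By \eqref{eq:two}, an error implies $A+B\ge2h$. Both $A$ and $B$ are maxima of
variables of the form $\pm(\hat c_g-c_g)$. There are $d-1$ of them for $A$ and
$(d-1)(d-2)$ for $B$. Bounding a maximum of exponentials by their sum, and
using \eqref{eq:mgf} of the Appendix with $\lambda=\pm nh$, we get
\begin{align*}
\E e^{nhA}&\le(d-1)\,e^{nh^2/2},\\
\E e^{nhB}&\le(d-1)(d-2)\,e^{nh^2/2}.
\end{align*}
The Markov and Cauchy-Schwarz inequalities now give
\begin{align*}
\Pr(A+B\ge2h)&\le e^{-nh^2}\,\E e^{nh(A+B)/2}\\
&\le e^{-nh^2}\sqrt{\E e^{nhA}\;\E e^{nhB}}\\
&\le(d-1)\sqrt{d-2}\;e^{-nh^2/2}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
In \cite[Remark~2]{tmm}, the prefactor $d^3$ is described as tight for a
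chain. A chain does produce order $d^3$ terms in the crossover union bound.
Theorems~\ref{thm:main} and~\ref{thm:refined} show that the error probability
itself needs a cubic prefactor for no tree.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the recovery guarantee for the sign method rests on one
deterministic observation: a false edge in the Chow-Liu tree forces some sign
correlation to be misestimated by at least $h(\alpha,\beta)$. This gives the
theorem of \cite{tmm} for all $n$, with the same exponent and a smaller
prefactor. We do not claim that the exponent or either prefactor is optimal.

\appendix[Proofs of the Classical Facts]

\emph{Proof of \eqref{eq:product}.} Let $f=\{r,s\}\notin\Ed$, and let $k$ be
an interior node of $\mathrm{Path}(f)$. Given $x_k$, the precision matrix of
the other coordinates is $Q^{-1}$ with row and column $k$ deleted. This matrix
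is block diagonal over the components of $\T-k$, and hence so is its inverse.
The nodes $r$ and $s$ lie in different components, so their conditional
covariance $Q_{rs}-Q_{rk}Q_{ks}$ is zero. Induction on the length of the path
gives \eqref{eq:product}.

\emph{Proof of \eqref{eq:arcsine}.} For $e=\{j,k\}$, realize $x_j$ and $x_k$
as the inner products of a standard planar Gaussian vector with two unit
vectors at angle $\varphi=\arccos\rho_e$. The signs differ when the Gaussian
vector falls in one of two opposite sectors of angle $\varphi$, which has
probability $\varphi/\pi$. Thus
$c_e=1-2\varphi/\pi=\frac2\pi\arcsin\rho_e$.

\emph{Proof of \eqref{eq:hoeffding}.} For a $\pm1$ variable $y$, let
$\psi(s)=\ln\E e^{s(y-\E y)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(s)$ is
the variance of $y$ under an exponentially tilted law, so it is at most $1$.
Hence $\psi(s)\le s^2/2$. By independence of the samples,
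\begin{equation}\label{eq:mgf}
\E e^{\lambda(\hat c_e-c_e)}\le e^{\lambda^2/(2n)}
\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
Markov's inequality with $\lambda=\pm nt$ gives \eqref{eq:hoeffding}.

\end{document}
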